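\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\R}{\mathbb R}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\kern-0.25ex|\kern-0.25ex| #1|\kern-0.25ex|\kern-0.25ex|}
\newcommand{\claim}[1]{\medskip\noindent\underline{Claim #1}.}
\newcommand{\claimend}{\hfill$\triangleleft$}

\title{Generalized Separation without Subdifferential Sum Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
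We give a short self-contained proof of the generalized separation theorem of
Cuong and Kruger for collections of sets with arbitrary product norms. Its
Clarke and Fr\'echet assertions both reduce to separating a convex set from a
ball. The Fr\'echet assertion is derived directly from the definition of an
Asplund space, by differentiating a minimal convex function. No subdifferential
sum rule, smooth renorming or separable reduction is involved.
\end{abstract}

\noindent\textbf{Keywords:} extremal principle; separation; Asplund space;
normal cone; variational principle

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B20

\section{Introduction}

This paper is about the proof of the generalized separation theorem of Cuong \&
Kruger \cite[Theorem~3.1]{CK}. That theorem gives dual necessary conditions for
finitely many sets to have no common point, and covers the \emph{extremal
principle} \cite{KM,MS} and the \emph{unified separation theorems} of Zheng \&
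Ng \cite{ZN}. Our aim is to show that it can be proved with elementary convex
analysis, without the calculus of nonconvex subdifferentials.

In what follows, $\Omega_1,\ldots,\Omega_n$ ($n>1$) are nonempty subsets of a
real vector space $X$, and $\widehat\Omega:=\Omega_1\times\ldots\times\Omega_n$.
The spaces $X^{n-1}$ and $X^n$ carry norms $\tn{\cdot}$ and $\tn{\cdot}_+$,
respectively. A norm and its dual share the same symbol, and a linear functional
on a product is written as the tuple of its components. By $B_r(x)$ and
$\overline B_r(x)$ we mean the open and closed balls, by $d$ the distance from a
point to a set, and by $N^C$ and $N^F$ the Clarke and Fr\'echet normal cones.
The two product spaces are linked by the \emph{difference operator}
\begin{equation}\label{A}
A\colon X^n\to X^{n-1},\qquad A(u_1,\ldots,u_n):=(u_1-u_n,\ldots,u_{n-1}-u_n).
\end{equation}

\begin{theorem}[Cuong \& Kruger]\label{main}
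Let $(X^n,\tn{\cdot}_+)$ be Banach, the operator \eqref{A} be continuous,
$\widehat\Omega$ be closed, and $\bigcap_{i=1}^n\Omega_i=\emptyset$. Let
$\eps>0$, $\delta>0$, and let $\widehat\omega\in\widehat\Omega$ satisfy
\[
\tn{A\widehat\omega}<\inf_{\hat u\in\widehat\Omega}\tn{A\hat u}+\eps .
\]
\begin{enumerate}
\item There are $\hat x=(x_1,\ldots,x_n)\in\widehat\Omega\cap
B_\delta(\widehat\omega)$ and $\hat x^*=(x_1^*,\ldots,x_n^*)\in(X^n)^*$ with
\begin{gather}
\sum_{i=1}^nx_i^*=0,\qquad \tn{(x_1^*,\ldots,x_{n-1}^*)}=1,\label{euler}\\
d\big(\hat x^*,N^C_{\widehat\Omega}(\hat x)\big)<\frac\eps\delta,\qquad
\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}=\tn{A\hat x}.\notag
\end{gather}
\item If $(X^n,\tn{\cdot}_+)$ is Asplund and $\tau\in(0,1)$, then there are
$\hat x\in\widehat\Omega\cap B_\delta(\widehat\omega)$ and $\hat x^*\in(X^n)^*$
satisfying \eqref{euler} and
\[
d\big(\hat x^*,N^F_{\widehat\Omega}(\hat x)\big)<\frac\eps\delta,\qquad
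\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}>\tau\tn{A\hat x}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Continuity of $A$ is not listed among the hypotheses in \cite{CK}, but stating
it costs no generality. The proof given there uses it for both assertions, since
it treats $\hat u\mapsto\tn{A\hat u}$ as a Lipschitz function. In (ii), it
follows from a compatibility condition which is imposed in \cite{CK} and omitted
here, while (i) is false without it. See Section~\ref{S2} for the details.
\end{remark}

The proof in \cite{CK} belongs to a well-established line; cf.\
\cite{MS,ZN,BK} and the recent paper \cite{CKT}. The Ekeland variational
principle \cite{Ek} produces a minimizer of a sum of three functions, and the
subdifferential of the sum is then split by the Clarke, convex and fuzzy
Fr\'echet sum rules. The fuzzy rule yields subgradients at two different points,
so a further chain of estimates is needed to bring the conclusions to one point.

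Most of the difficulty lies inside the fuzzy sum rule, which is due to Fabian
\cite{Fa}. To prove it, one passes to a suitable separable subspace, uses the
theorem that this subspace has a separable dual, gives it a Fr\'echet smooth
norm, applies the Borwein--Preiss variational principle \cite{BP}, and lifts the
result back to the whole space. Proofs of the extremal principle that bypass the
sum rule use renorming and separable reduction as well; see \cite{FM} and
\cite[Section~2.2]{Mo}. C\'uth \& Fabian \cite{CF} streamlined the reduction
with the help of a structure theorem for Asplund spaces.

Below we dispense with all three sum rules and with the theory behind the fuzzy
one. Both assertions of Theorem~\ref{main} come from one convex separation
lemma, applied to the Clarke tangent cone in (i) and to a half-space in (ii).
The half-space is supplied by the following observation. Take a convex function
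which is minimal subject to being nonnegative on a given set, and push its graph
down slightly at a point of differentiability. By minimality, the resulting
convex hull must become negative at some point of the set. This forces the
original function to be almost affine around that point.

Several ingredients are borrowed. The first step of the proof of the theorem is
Ekeland's, as in \cite{CK}. Minimal functions obtained from Zorn's lemma are
familiar from proofs of the Hahn--Banach theorem \cite{Si}, and minimal convex
majorants were studied by Gorokhovik \cite{Go}. The search for balls on which a
function is almost affine is akin to the slicing arguments of differentiability
theory; cf.\ \cite{LP}. The use of Baire category in a space of perturbations
follows Deville, Godefroy \& Zizler \cite{DGZ}. To our knowledge, the use of
minimal convex functions to produce Fr\'echet normals is new.

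Section~\ref{S2} contains the definitions, a discussion of the continuity of
$A$, and the convex separation lemma. In Section~\ref{S3}, we turn the above
observation into a variational principle. Theorem~\ref{main} is proved in
Section~\ref{S4}.

\section{Preliminaries}\label{S2}

\paragraph*{Normal cones and convex functions.}
Let $Z$ be a normed space and $x\in\Omega\subset Z$. Cones are assumed to
contain $0$, and the polar of a cone $K\subset Z$ is
$K^\circ:=\{z^*\in Z^*\mid\ang{z^*,v}\le0\text{ for all }v\in K\}$.
The \emph{Clarke tangent cone} $T^C_\Omega(x)$ consists of those $v\in Z$ for
which, whenever $\Omega\ni x_k\to x$ and $t_k\downarrow0$, one can find
$v_k\to v$ with $x_k+t_kv_k\in\Omega$. It is a convex cone \cite{Cl}, as one
sees by applying the definition twice. The \emph{Clarke} and \emph{Fr\'echet
normal cones} are
\[
N^C_\Omega(x):=T^C_\Omega(x)^\circ,\qquad
N^F_\Omega(x):=\Big\{z^*\in Z^*\;\Big|\;
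\limsup_{\Omega\ni u\to x,\;u\ne x}\frac{\ang{z^*,u-x}}{\|u-x\|}\le0\Big\}.
\]
In particular, if a function $h$ has a local minimum on $\Omega$ at $x$ and is
Fr\'echet differentiable at $x$, then $-h'(x)\in N^F_\Omega(x)$.

A bounded convex function on an open convex set is continuous and has a
subgradient at each point. A Banach space is \emph{Asplund} if, for each
continuous convex function on an open convex subset, the points of Fr\'echet
differentiability are dense in that subset; see \cite{Ph}. We use nothing about
Asplund spaces beyond this definition.

\paragraph*{Product norms.}
This paragraph only compares Theorem~\ref{main} with its formulation in
\cite{CK} and is not needed for the proof. Assertion (ii) is stated there under
condition (C1): for some $\kappa>0$ and all $\hat u=(u_1,\ldots,u_n)\in X^n$,
the vectors $(u_1,\ldots,u_{n-1})$ and $(u_n,\ldots,u_n)$ of $X^{n-1}$ have
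norms at most $\kappa\tn{\hat u}_+$. This gives
$\tn{A\hat u}\le2\kappa\tn{\hat u}_+$, so $A$ is continuous.

Next, suppose that the duals of $X^{n-1}$ and $X^n$ are $(X^*)^{n-1}$ and
$(X^*)^n$ for one vector space $X^*$ of functionals, as the notation of
\cite{CK} suggests. Then $y^*\circ A$ is continuous for each
$y^*\in(X^{n-1})^*$, and $A$ is continuous by the uniform boundedness principle.
For entirely unrelated norms, assertion (i) can fail.

\begin{example}
Let $n=2$ and $X=\ell_2$ with its usual norm $\|\cdot\|$. Take a discontinuous
linear functional $\varphi$ and a vector $e$ with $\varphi(e)=1$. Set
$\tn{u}:=\|u\|+|\varphi(u)|$, $\tn{(u_1,u_2)}_+:=\max\{\|u_1\|,\|u_2\|\}$,
$\Omega_1:=\{0\}$ and $\Omega_2:=\{e\}$. All hypotheses of Theorem~\ref{main}
hold except for the continuity of $A$. Assertion (i) would give a
$\|\cdot\|$-continuous $x_1^*$ with $\tn{x_1^*}=1$ and $\ang{x_1^*,e}=\|e\|+1$.
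But then $\ang{x_1^*,u}\le\|u\|$ on the dense subspace $\ker\varphi$, and hence
at $u=e$, a contradiction.
\end{example}

\paragraph*{Convex separation.}
The dual vectors in both parts of Theorem~\ref{main} are provided by the next
consequence of the Hahn--Banach theorem.

\begin{lemma}\label{sep}
Let $A\colon Z\to Y$ be a continuous linear operator between normed spaces,
$K\subset Z$ a convex cone, $x\in Z$, $Ax\ne0$, $\lambda>0$ and
$\theta\in(0,1]$. Suppose that
\[
\|A(x+v)\|+\lambda\|v\|\ge\theta\|Ax\|\quad\text{for all }v\in K.
\]
Then some $y^*\in Y^*$ satisfies $\|y^*\|=1$, $\ang{y^*,Ax}\ge\theta\|Ax\|$ and
$d(-A^*y^*,K^\circ)\le\lambda/\theta$.
\end{lemma}

\begin{proof}
Equip $Y\times Z$ with the norm $\|y\|+\lambda\|v\|$. The convex set
$\{(A(x+v),v)\mid v\in K\}$ misses the open ball of radius $\theta\|Ax\|$ about
the origin. Separating them by a functional of norm one, we get $w^*\in Y^*$ and
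$z^*\in Z^*$ with $\|w^*\|\le1$, $\|z^*\|\le\lambda$ and
\[
\ang{w^*,Ax}+\ang{A^*w^*+z^*,v}\ge\theta\|Ax\|\quad\text{for all }v\in K.
\]
As $K$ is a cone, $-A^*w^*-z^*\in K^\circ$. Taking $v=0$ gives
$\ang{w^*,Ax}\ge\theta\|Ax\|$, so $\theta\le\|w^*\|\le1$. Hence,
$y^*:=w^*/\|w^*\|$ has the required properties.
\end{proof}

\section{Minimal convex functions}\label{S3}

In this section, $U$ is an open ball in an Asplund space $Z$, and $S\subset U$
is nonempty and closed in $Z$. We write $\mathcal G$ for the complete metric
space of bounded convex functions on $U$ with the uniform distance.

\begin{lemma}\label{flat}
Let $g\in\mathcal G$, $\inf_Sg=0$ and $\xi>0$. Then there is a $q\in\mathcal G$
with
\begin{equation}\label{adm}
g-\xi\le q\le g\ \text{ on }U,\qquad q\ge0\ \text{ on }S,
\end{equation}
and there are $a\in S$, $r\in(0,\xi)$ and $z^*\in Z^*$ such that
$\overline B_{2r}(a)\subset U$ and
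\begin{equation}\label{aff}
|q(a+v)-\ang{z^*,v}|<\xi r\quad\text{whenever }\|v\|\le2r.
\end{equation}
\end{lemma}

\begin{proof}
The family of convex functions satisfying \eqref{adm} contains $g$, as well as
the pointwise infimum of each of its nonempty chains. By Zorn's lemma, it has a
minimal element $q$. The open set $\{u\in U\mid q(u)>g(u)-\xi\}$ is nonempty,
because it contains every $u\in S$ with $g(u)<\xi$. So it contains a point $z$
at which $q$ has a Fr\'echet derivative $z^*$. Choose $s\in(0,\xi)$ so small
that, with $\eta:=\xi s/2$, we have $\overline B_{2s}(z)\subset U$,
$q(z)-\eta\ge g(z)-\xi$ and
\begin{equation}\label{diff}
q(z+v)\le q(z)+\ang{z^*,v}+\eta\quad\text{whenever }\|v\|\le2s.
\end{equation}
The convex hull of the epigraph of $q$ and the point $(z,q(z)-\eta)$ lies in the
epigraph of the convex function $g-\xi$. Its lower boundary is therefore a
convex function between $g-\xi$ and $q$, and is smaller than $q$ at $z$. By the
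minimality of $q$, it is negative at some $a\in S$. This means that, for some
$t\in[0,1]$ and $w\in U$,
\begin{equation}\label{neg}
a=tz+(1-t)w\quad\text{and}\quad t(q(z)-\eta)+(1-t)q(w)<0.
\end{equation}
Here $t>0$, since $q(a)\ge0$. Set $r:=ts$. If $\|v\|\le2r$, then
$a+v=t(z+v/t)+(1-t)w\in U$, and convexity together with \eqref{diff} and
\eqref{neg} gives
\[
q(a+v)\le tq(z+v/t)+(1-t)q(w)<\ang{z^*,v}+2t\eta=\ang{z^*,v}+\xi r.
\]
The same estimate for $-v$ yields
$q(a+v)\ge2q(a)-q(a-v)>\ang{z^*,v}-\xi r$.
\end{proof}

The next variational principle asks for differentiability at the minimizer only.
This is why it needs no smooth norm or bump function.

\begin{proposition}\label{VP}
The functions $h\in\mathcal G$ which attain their minimum over $S$ at a point
where they are Fr\'echet differentiable are dense in $\mathcal G$.
\end{proposition}

\begin{proof}
For $k=1,2,\ldots$, let $\mathcal G_k$ be the set of those $h\in\mathcal G$ for
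which there are $a\in S$, $r\in(0,1/k)$ and an affine function $\ell$ such that
$\overline B_{2r}(a)\subset U$ and
\begin{equation}\label{Gk}
h(a)<\inf_{S\setminus B_r(a)}h,\qquad
\sup_{\overline B_{2r}(a)}|h-\ell|<\frac rk
\end{equation}
(with $\inf\emptyset=+\infty$). The inequalities are strict, so $\mathcal G_k$
is open. To see that it is dense, take $g\in\mathcal G$ and $0<\xi<1/(3k)$.
Adding a constant, we may assume that $\inf_Sg=0$. Apply Lemma~\ref{flat} and
set $h:=q+\xi\|\cdot-a\|$ and $\ell:=\ang{z^*,\cdot-a}$. By \eqref{adm} and
\eqref{aff}, we have $h(a)<\xi r\le h(u)$ for all $u\in S\setminus B_r(a)$, and
$|h-\ell|\le3\xi r$ on $\overline B_{2r}(a)$. Thus, $h\in\mathcal G_k$, while
$|h-g|\le\xi(1+\operatorname{diam}U)$ with $\xi$ arbitrarily small.

By Baire's theorem, $\bigcap_k\mathcal G_k$ is dense. Let $h$ belong to this
intersection, with $a_k$ and $r_k$ as in \eqref{Gk}. By the first inequality in
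\eqref{Gk}, a minimizing sequence for $h$ on $S$ eventually stays in each
$B_{r_k}(a_k)$. It is therefore Cauchy and converges to a minimizer $x\in S$,
and $\|x-a_k\|\le r_k$ for all $k$. Take a subgradient $x^*$ of $h$ at $x$, and
set $\psi(v):=h(x+v)-h(x)-\ang{x^*,v}\ge0$. For $\|v\|\le r_k$, the second
inequality in \eqref{Gk} gives
\[
\psi(v)\le\psi(v)+\psi(-v)=h(x+v)+h(x-v)-2h(x)<4r_k/k.
\]
Since $\psi$ is convex and $\psi(0)=0$, it follows that $\psi(v)\le4\|v\|/k$
whenever $\|v\|\le r_k$. Hence, $h$ is Fr\'echet differentiable at $x$.
\end{proof}

\section{Generalized separation}\label{S4}

The product structure plays no part in the argument, so we prove the theorem for
an arbitrary operator.

\begin{theorem}\label{op}
Let $A$ be a continuous linear operator from a Banach space $Z$ to a normed
space $Y$, and $\Omega\subset Z$ a closed set with $0\notin A(\Omega)$. Let
$\eps>0$, $\delta>0$, and let $\omega\in\Omega$ satisfy
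$\|A\omega\|<\inf_{u\in\Omega}\|Au\|+\eps$.
\begin{enumerate}
\item There are $x\in\Omega\cap B_\delta(\omega)$ and a unit vector
$y^*\in Y^*$ with
\[
d\big({-A^*y^*},N^C_\Omega(x)\big)<\eps/\delta,\qquad\ang{y^*,Ax}=\|Ax\|.
\]
\item If $Z$ is Asplund and $\tau\in(0,1)$, then there are
$x\in\Omega\cap B_\delta(\omega)$ and a unit vector $y^*\in Y^*$ with
\[
d\big({-A^*y^*},N^F_\Omega(x)\big)<\eps/\delta,\qquad\ang{y^*,Ax}>\tau\|Ax\|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f(u):=\|Au\|$ is convex, Lipschitz continuous, and positive on
$\Omega$. Fix $\lambda\in(0,\eps/\delta)$ with
$f(\omega)-\inf_\Omega f<\lambda\delta$.

\claim1 Some $\bx\in\Omega\cap B_\delta(\omega)$ satisfies
\begin{equation}\label{ek}
f(u)+\lambda\|u-\bx\|\ge f(\bx)\quad\text{for all }u\in\Omega.
\end{equation}

This is Ekeland's principle \cite{Ek}; we include the usual argument. For
$u\in\Omega$, the set $F(u):=\{w\in\Omega\mid f(w)+\lambda\|w-u\|\le f(u)\}$ is
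closed and contains $u$, and $F(w)\subset F(u)$ for all $w\in F(u)$. Starting
with $u_0:=\omega$, choose $u_k\in F(u_{k-1})$ with
$f(u_k)<\inf_{F(u_{k-1})}f+\lambda/k$. Then $F(u_k)\subset B_{1/k}(u_k)$, so the
nested sets $F(u_k)$ have exactly one common point $\bx$. Thus,
$F(\bx)=\{\bx\}$, which gives \eqref{ek}, and $\bx\in F(\omega)$, which gives
$\|\bx-\omega\|<\delta$. \claimend

\claim2 Assertion (i) holds with $x:=\bx$.
\smallskip

Given $v\in T^C_\Omega(\bx)$, take $v_k\to v$ with $\bx+v_k/k\in\Omega$. By
convexity and \eqref{ek},
\[
f(\bx+v_k)-f(\bx)\ge k\big(f(\bx+v_k/k)-f(\bx)\big)\ge-\lambda\|v_k\|.
\]
In the limit, $f(\bx+v)+\lambda\|v\|\ge f(\bx)$. Now apply Lemma~\ref{sep} with
$K:=T^C_\Omega(\bx)$ and $\theta:=1$. \claimend

\claim3 Assertion (ii) holds with some $x$ close to $\bx$.
\smallskip

Let $\xi\in(0,1)$, $g:=f+(\lambda+\xi)\|\cdot-\bx\|$, $U:=B_2(\bx)$ and
$S:=\Omega\cap\overline B_1(\bx)$. By Proposition~\ref{VP}, there is a convex
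function $h$ with $|h-g|\le\xi^2/2$ on $U$ which attains its minimum over $S$ at
a point $x$ of Fr\'echet differentiability. Then
\begin{equation}\label{near}
g(u)\ge g(x)-\xi^2\quad\text{for all }u\in U\text{ with }h(u)\ge h(x).
\end{equation}
Using \eqref{ek} with $u=x$ and \eqref{near} with $u=\bx$, we get
$\xi\|x-\bx\|\le g(x)-g(\bx)\le\xi^2$, that is, $\|x-\bx\|\le\xi<1$. So $x$ is a
local minimizer of $h$ on $\Omega$, and $-h'(x)\in N^F_\Omega(x)$. For the
convex cone $K:=\{v\in Z\mid\ang{h'(x),v}\ge0\}$, we therefore have
\[
K^\circ=\{-sh'(x)\mid s\ge0\}\subset N^F_\Omega(x).
\]
Let $v\in K$ and $u:=x+v/(1+\|v\|)\in U$. Since $h$ is convex, $h(u)\ge h(x)$.
By the convexity of $g$ on $Z$ and \eqref{near},
\[
g(x+v)-g(x)\ge(1+\|v\|)\big(g(u)-g(x)\big)\ge-\xi^2(1+\|v\|).
\]
The left-hand side is at most $f(x+v)-f(x)+(\lambda+\xi)\|v\|$. Hence,
\[
f(x+v)+(\lambda+2\xi)\|v\|\ge\theta f(x)\quad\text{for all }v\in K,
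\qquad\text{where }\theta:=1-\xi^2/f(x).
\]
As $\xi\downarrow0$, we have $x\to\bx$, $f(x)\to f(\bx)>0$ and $\theta\to1$. Fix
$\xi$ so small that $x\in B_\delta(\omega)$, $\theta>\tau$ and
$(\lambda+2\xi)/\theta<\eps/\delta$, and apply Lemma~\ref{sep} with
$\lambda+2\xi$ in place of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Use Theorem~\ref{op} with $Z:=(X^n,\tn{\cdot}_+)$, $Y:=(X^{n-1},\tn{\cdot})$,
$\Omega:=\widehat\Omega$ and the operator \eqref{A}. The condition
$0\notin A(\widehat\Omega)$ says precisely that
$\bigcap_{i=1}^n\Omega_i=\emptyset$. For the resulting point $\hat x$ and unit
vector $y^*=(y_1^*,\ldots,y_{n-1}^*)$, set
\[
\hat x^*:=-A^*y^*=\Big({-y_1^*},\ldots,-y_{n-1}^*,\sum_{i=1}^{n-1}y_i^*\Big).
\]
Then \eqref{euler} holds, and
$\sum_{i=1}^{n-1}\ang{x_i^*,x_n-x_i}=\ang{y^*,A\hat x}$. Both assertions follow.
\end{proof}

\begin{remark}
\begin{enumerate}
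\item The Asplund property enters the proof once, in the choice of $z$ in
Lemma~\ref{flat}. The only general theorems used without proof are those of
Hahn--Banach and Baire, and Zorn's lemma.
\item In Claim~3, the normal cone and the pairing $\ang{y^*,Ax}$ refer to the
same point $x$ from the outset. Thus, no counterpart of the estimates in
\cite[Claims~5--7 in the proof of Theorem~3.1]{CK} is required.
\end{enumerate}
\end{remark}

\end{document}
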